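\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\key}{key}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Near-Optimal Quantum Coreset Construction for Clustering without QRAM}
\author{Claude}
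\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coresets reduce $k$-clustering of $n$ points in $\R^d$ to an instance whose size is essentially independent of $n$. Xue, Chen, Li and Jiang construct them for $k$-median and $k$-means with $\tO(\sqrt{nk}\,d^{3/2}/\eps)$ quantum queries. Besides the input oracle, their algorithm needs a quantum random access memory (QRAM) for its own data structures. We remove the QRAM at no cost: their query bound is also achievable as a bound on the total number of elementary gates and classical steps, using $\tO(k+d)$ qubits. For constant $d$ and $\eps$, our algorithm has $\tO(\sqrt{nk})$ gates and depth $\tO(\sqrt{n/k})$, both near-optimal for its width. With only $\polylog(n)$ qubits it has $\tO(\sqrt n\,k^{5/6})$ gates. We prove unconditionally that such a loss cannot be avoided. For $n\ge k^{16}$, a QRAM-free algorithm that runs circuits on $\polylog(n)$ qubits needs $\tilde\Omega(\sqrt n\,k^{5/8-o(1)})$ gates, even with unlimited classical time and memory.
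\end{abstract}

\section{Introduction}

Center-based clustering is among the most common tasks in data analysis. Its input is a data set $D$ of $n$ points in $\R^d$ and an integer $k$. In the $k$-median problem one looks for a set $C\subset\R^d$ of $k$ centers minimizing
\[
\cost(D,C):=\sum_{x\in D}\dist(x,C),\qquad \dist(x,C):=\min_{c\in C}\|x-c\|_2,
\]
and in the $k$-means problem the distances are squared.

A classical algorithm must read a constant fraction of the input to approximate either objective, because one remote point can dominate the cost. Xue, Chen, Li and Jiang~\cite{XCLJ} showed that a quantum algorithm needs only $\tilde\Theta(\sqrt{nk})$ queries when $d$ and the accuracy are fixed.

Their algorithm writes a nearest-neighbor structure of size $\poly(k\log n)$ into a QRAM and consults it in superposition at every Grover step. Unit-cost QRAM is a strong hardware assumption~\cite{JR}, and it is needed here even if the data are generated by a small circuit. Replacing each access by an ordinary lookup circuit costs a factor of at least $k$, which gives $\sqrt n\,k^{3/2}$ gates or more and erases the speedup once $k\ge n^{1/3}$. This paper asks whether $\tO(\sqrt{nk})$ ordinary gates suffice, and how many qubits this takes.

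\paragraph{Coresets}
An $\eps$-coreset~\cite{HM} is a small weighted set whose cost is within a factor $1\pm\eps$ of the cost of $D$ for every choice of centers. Any classical approximation algorithm can be run on it in place of $D$. Building the coreset is therefore the only step that needs a quantum computer.

\paragraph{Contributions}
We strengthen the main theorem of~\cite{XCLJ} by eliminating both its QRAM queries and its additive $\poly(kd\log n/\eps)$ processing time.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
An $\eps$-coreset of size $\tO(kd/\eps^2)$ for $k$-median or $k$-means can be built without QRAM, on $\tO(k+d)$ qubits, with $\tO(\sqrt{nkd}/\eps)$ input queries and $\tO(\sqrt{nk}\,d^{3/2}/\eps)$ gates and classical steps in total. On $\tO(w)$ qubits, where $d\le w\le k$, the two costs grow by a factor $(k/w)^{1/3}$.
\end{theorem}

The formal statement covers every fixed power of the distance and the dimension-free coreset sizes. It also shows that the computation parallelizes perfectly. Our second result is that polynomially many qubits are necessary.

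\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
For $n\ge k^{16}$, a QRAM-free coreset algorithm on $w$ qubits needs $\tilde\Omega(\sqrt{nk}\cdot k^{1/8-o(1)}/w^2)$ gates, even for $d=1$ and with free classical computation.
\end{theorem}

With QRAM, $\polylog(n)$ qubits and $\tO(\sqrt{nk})$ operations suffice (Remark~\ref{rem:qram}). So QRAM gives a provable polynomial advantage for this problem on a narrow quantum computer, and none on a computer with $\tilde\Theta(k)$ qubits. Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering\small
\caption{Coreset construction for constant $d$ and small constant $\eps$, omitting factors $\polylog(n)$. An input query or a QRAM query counts as one gate.}\label{tab}
\begin{tabular}{llllll}
\toprule
Reference & Type & QRAM & Qubits & Gates & Depth\\
\midrule
\cite{XCLJ} & Algorithm & $\poly(k)$ & -- & $\sqrt{nk}+\poly(k)$ & --\\
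Theorem~\ref{thm:main} & Algorithm & none & $k$ & $\sqrt{nk}$ & $\sqrt{n/k}$\\
\cite{XCLJ} & Lower bound & any & $w$ & $\sqrt{nk}$ & $\sqrt{nk}/w$\\
Theorem~\ref{thm:main} & Algorithm & none & $\polylog(n)$ & $\sqrt n\,k^{5/6}$ & $\sqrt n\,k^{5/6}$\\
Theorem~\ref{thm:lower} & Lower bound & none & $\polylog(n)$ & $\sqrt n\,k^{5/8-o(1)}$ & $\sqrt n\,k^{5/8-o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques}
The algorithm does no nearest-neighbor search. After a random projection, we give each point a short key, its position in the Z-order of a randomly shifted grid. The whole construction then reduces to $\polylog(n)$ sampling tasks, each on a set described by $\tO(k)$ intervals of keys. This reduction combines shifted grids~\cite{BFLSY}, successive sampling~\cite{MP} and uniform sampling within parts~\cite{Chen}. To sample from such a set, we run many searches in lockstep and answer their table lookups together with a sorting network, an idea of Beals et al.~\cite{Beals}. If the table does not fit in the qubits, we first amplify onto a range of keys in which few table entries matter. This nesting is adapted from the collision algorithm of Chailloux, Naya-Plasencia and Schrottenloher~\cite{CNS}.

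The lower bound cannot come from counting queries, since $\tO(\sqrt{nk})$ queries suffice on $\polylog(n)$ qubits if gates are free. We use the fact that a segment of $t$ gates has a short description. On a typical input with $\Theta(k)$ frequent values, we show that \emph{every} short segment, from \emph{every} starting state, reacts to new outliers at rate $\sqrt{wt}$ instead of the Grover rate $t$. The difficulty is that the segment may depend on the input, and its description is longer than its number of queries. Treating the description as ordinary advice then gives nothing. We instead take a $t$-th order difference of $t$ parallel copies of the segment, which spreads the cost of the description over the copies. We bound the moments of this difference when at least half of the points are outliers, and extrapolate to the case in which very few are.

\paragraph{Related work}
The closest result is~\cite{XCLJ}, with which Remark~\ref{rem:compare} compares in detail. The earlier q-means algorithm~\cite{KLLP} also assumes QRAM.

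The coreset sizes we attain are known classically~\cite{CSS,CLSS,CLSSS,HLW}, and Hu et al.~\cite{HHLX} recently completed the proof that the dimension-free ones are optimal. We claim no new size bound.

Van Apeldoorn, Gribling and Nieuwboer~\cite{AGN} find all marked elements with few gates and little quantum memory, and Grover and Radhakrishnan~\cite{GR} do so with parallel queries. In both works the marking predicate is an oracle, whereas evaluating it is our bottleneck. Lockstep searches served by sorting and scanning were recently used for other geometric problems~\cite{Batched}.

Cutting a computation into segments is standard in time--space trade-offs~\cite{KSW}. Hao, Huang and Liu~\cite{HHL} and Ding et al.~\cite{Ding} recently obtained quantum trade-offs for nested and ordinary collision finding. Those are query bounds that limit the whole workspace, while we leave classical memory unlimited. We borrow the use of operator powers against quantum advice from Liu~\cite{Liu}, and the polynomial dependence on the inverse number of frequent values from Zhandry~\cite{Zha}.

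\paragraph{Open questions}
\begin{itemize}
\item On $\polylog(n)$ qubits the exponent of $k$ lies between $5/8$ and $5/6$. What is it? Are $k^{1-o(1)}$ qubits necessary for $\tO(\sqrt{nk})$ gates?
\item Our lower bound concerns circuits that are measured at the end. Does it survive mid-circuit measurements with classical feedback?
\end{itemize}

\section{Preliminaries}

\subsection{Notations}
The data set is $D=(x_1,\dots,x_n)$, with repetitions allowed, and we identify a point with its index. Coordinates are integers of $O(\log n)$ bits and $d\le\poly(n)$. This is the finite-precision form of the polynomial aspect ratio assumed in~\cite{XCLJ}. The power $z\ge1$ is a constant, and $\tO,\tilde\Omega$ hide factors $(\log n)^{O(z)}$. ``With high probability'' means with probability $1-n^{-c}$ for a constant $c$ as large as we like.

\begin{definition}[$(k,z)$-Clustering and Coreset]
Let $\cost(D,C)=\sum_{x\in D}\dist^z(x,C)$, and let $\opt$ be its minimum over $|C|\le k$. For $\eps\in(0,1)$, a set $S\subset\R^d$ with positive weights is an $\eps$-coreset if its weighted cost satisfies $\cost(S,C)\in(1\pm\eps)\cost(D,C)$ whenever $1\le|C|\le k$.
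\end{definition}

\subsection{Basics of Quantum Computing}
As in~\cite{XCLJ}, the input is given by the oracle $O_D\colon\ket i\ket b\mapsto\ket i\ket{b\oplus x_i}$. It is the only oracle we use.

\begin{definition}[QRAM-Free Algorithm]\label{def:model}
A QRAM-free algorithm on $w$ qubits is a classical randomized algorithm that works in rounds. In each round it writes down a $w$-qubit unitary circuit, runs it on $\ket{0^w}$, and measures all qubits. The circuit consists of calls to $O_D$ and gates from a fixed finite universal set, on arbitrary wires, and may depend on all earlier outcomes. The \emph{gate count}, which includes oracle calls, and the \emph{depth} are summed over the rounds. Operations on disjoint wires may share a layer.
\end{definition}

By the Solovay--Kitaev theorem, our algorithms may use arbitrary two-qubit gates at a polylogarithmic cost.

\subsection{Quantum Speedup}
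\begin{lemma}[Fixed-Point Amplitude Amplification, \cite{YLC}]\label{lem:aa}
Suppose the projection of $\mathcal A\ket0$ on a marked subspace has squared norm at least $\lambda$. The normalized projection can be prepared within error $\delta$, up to a global phase, with $O(\lambda^{-1/2}\log(2/\delta))$ uses of $\mathcal A$, $\mathcal A^{-1}$, phase rotations about $\ket0$, and the marking test. The sequence of operations depends only on $\lambda$ and $\delta$.
\end{lemma}

The last property lets different searches run in lockstep.

\section{Coreset Construction}

Our main theorem is stated in terms of the size parameter
\[
s:=k\eps^{-2}\min\bigl\{d\,\eps^{-\max\{z-2,0\}},\ k^{z/(z+2)},\ \eps^{-z}\bigr\}.
\]
We assume $s\le n$, since otherwise $D$ itself is small enough.

\begin{theorem}\label{thm:main}
Let $1\le p\le s$ be an integer and $\chi:=\max\{1,k/(pd)\}^{1/3}$. There is a QRAM-free algorithm that, with probability at least $2/3$, returns an $\eps$-coreset for $(k,z)$-clustering consisting of $\tO(s)$ input points, using:
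\begin{itemize}
\item $\tO(\chi\sqrt{ns})$ queries to $O_D$, at most $p$ in each layer,
\item $\tO(\chi d\sqrt{ns})$ gates and classical steps,
\item $\tO(pd)$ qubits and depth $\tO(\chi\sqrt{ns}/p)$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:compare}
Put $s_0=kd\max\{\eps^{-2},\eps^{-z}\}\ge s$. Theorem~3.1 of~\cite{XCLJ} gives size $\tO(s_0)$ with $\tO(\sqrt{ns_0})$ input queries, $\tO(d\sqrt{ns_0})$ QRAM queries and $\poly(kd\log n/\eps^z)$ further time. With $p=\lceil k/d\rceil$ we have $\chi=1$, and our entire running time is at most their number of QRAM queries, up to logarithms. The comparison is for fixed $z$: their overhead in $z$ is $2^{O(z)}$ and ours is $(\log n)^{O(z)}$. For constant $d$, small constant $\eps$ and $\chi=1$, their $\Omega(\sqrt{nk})$ query bound shows that our gate count is near-optimal, and so is our depth for the given width.
\end{remark}

We first define the keys. Let $\Pi\in\{\pm1\}^{\ell\times d}$ be uniformly random, with $\ell=\Theta(\log n)$. By~\cite{Ach}, with high probability
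\begin{equation}\label{eq:jl}
\tfrac12\sqrt\ell\,\|x-x'\|\le\|\Pi(x-x')\|\le2\sqrt\ell\,\|x-x'\|\qquad\forall x,x'\in D.
\end{equation}
Let $2^\Lambda=\poly(n)$ be an a priori bound on $\|\Pi x_i\|_\infty$. Draw $\sigma$ uniformly from $\{2^\Lambda,\dots,2^{\Lambda+1}-1\}^\ell$ and put $\hat x=\Pi x+\sigma\in[0,2^{\Lambda+2})^\ell$. For $0\le j\le\Lambda+2$, the \emph{level-$j$ cell} of $x$ is $\lfloor\hat x/2^j\rfloor$. By~\eqref{eq:jl}, the data points in one such cell have diameter at most $r_j:=2(2^j-1)$.

The string $\key(i)$ interleaves the bits of the coordinates of $\hat x_i$, most significant first, and ends with $i$. Keys are distinct and have $O(\log^2n)$ bits, and every cell is an interval of keys. With $\Pi$ and $\sigma$ hardwired, adder trees compute a key using $O(1)$ queries, $\tO(d)$ qubits and depth $\tO(1)$.

The two stages below access the data only by sampling from Boolean combinations of $\tO(k)$ cells and estimating their sizes. Section~\ref{sec:sample} implements this access.

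\subsection{Bicriteria Approximation}

\begin{algorithm}[ht]
\caption{Bicriteria Approximation}\label{alg:cover}
\begin{algorithmic}[1]
\FOR{$j=0,\dots,\Lambda+1$}
\STATE $\mathcal K_j\gets\emptyset$
\FOR{$\lceil\log_4n\rceil+1$ iterations}
\STATE $M\gets$ the points whose level-$j$ cell is not in $\mathcal K_j$
\STATE if $M\ne\emptyset$, draw $\Theta(k\log^2n)$ uniform samples from $M$ and add their level-$j$ cells to $\mathcal K_j$
\ENDFOR
\ENDFOR
\STATE $\mathcal K_{\Lambda+2}\gets\{\text{the unique cell of level }\Lambda+2\}$
\end{algorithmic}
\end{algorithm}

Assign each point to the lowest-level cell chosen by Algorithm~\ref{alg:cover} that contains it. The points assigned to one cell form a \emph{part} $R$. If that cell has level $j$, put $r_R=r_j$ and $c_R=|R|r_R^z$. Let $m=\tO(k)$, with $m\ge k$, be an upper bound on the number of chosen cells.

\begin{lemma}\label{lem:cover}
With probability at least $0.98$, every part $R$ has diameter at most $r_R$, and $\Phi:=\sum_Rc_R=\tO(\opt)$.
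\end{lemma}

One point from each part thus forms a bicriteria solution. The proof is in Appendix~\ref{app:cover}.

\subsection{Coreset Construction from the Partition}

The next lemma adapts the chaining analyses of~\cite{CLSS,CLSSS,HLW} to parts that need not come from a nearest-center assignment. It is proved in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
Fix a partition as in Lemma~\ref{lem:cover} with $\Phi>0$, and let $1/\poly(n)\le\delta<1$. Form $S$ by drawing $N_R\ge\tau\max\{1,mc_R/\Phi\}$ independent uniform points from each nonempty part $R$, each with weight $|R|/N_R$. Then
\[
\E\sup_{|C|\le k}\frac{|\cost(S,C)-\cost(D,C)|}{\cost(D,C)+\Phi}=\tO\bigl(\delta+\sqrt{\kappa/\tau}\bigr),\quad
\kappa:=\min\bigl\{d\,\delta^{-\max\{z-2,0\}},m^{\frac z{z+2}},\delta^{-z}\bigr\}.
\]
\end{lemma}

The parts have unknown and very different sizes. Algorithm~\ref{alg:peel} handles the large ones first.

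\begin{algorithm}[ht]
\caption{Coreset Construction}\label{alg:peel}
\begin{algorithmic}[1]
\FOR{$j=0,\dots,\Lambda+2$}
\STATE declare all parts of level $j$ open
\WHILE{the union $M$ of the open parts is nonempty}
\STATE obtain $N$ uniform samples from $M$ and an estimate $\tilde M$ of $|M|$ by Theorem~\ref{thm:sample}
\STATE close every part that received at least $N/(4m)$ samples, and output those samples with weight $\tilde M/N$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on Lemma~\ref{lem:cover}, so that $\Phi\le\tO(1)\cost(D,C)$ for all $C$. By Markov's inequality, we can choose $\delta=\eps/\polylog(n)$ and $\tau=\tO(s/k)$ so that the set $S$ of Lemma~\ref{lem:chain} is an $(\eps/2)$-coreset with probability $0.99$. (If $\Phi=0$, any nonempty samples with those weights are exact.) We also take $\tau$ to be at least a large multiple of $\eps^{-2}\log n$, and set $N=4m\tau=\tO(s)$ with $N\ge s$.

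Consider one iteration of the while loop. By Chernoff bounds, with high probability the number of samples in each part $R$ differs from its mean $N|R|/|M|$ by at most $\frac\eps{16}\max\{N|R|/|M|,N/(8m)\}$. Every part with $|R|\ge|M|/(2m)$ is then closed. So $|M|$ halves, and each level takes $O(\log n)$ iterations.

A part that is closed receives $N_R\ge\tau$ samples, and $N_R\in(1\pm\eps/16)N|R|/|M|$. Since $|M|r_j^z\le\Phi$, this also gives $N_R\ge\tau mc_R/\Phi$. Moreover $\tilde M\in(1\pm\eps/16)|M|$, so the weight $\tilde M/N$ is within a factor $1\pm\eps/4$ of $|R|/N_R$.

Which parts are closed depends only on the parts in which the samples fall. Given this information, the samples are independent and uniform in their parts. Lemma~\ref{lem:chain} therefore applies, and the output is an $\eps$-coreset of size $\tO(N)$.

In all, the two algorithms call Theorem~\ref{thm:sample} $O(\log^2n)$ times with this $N$; Algorithm~\ref{alg:cover} discards its surplus samples. Each $M$ is a union of $O(m)$ key intervals, found by sorting the chosen cells. This gives the stated resources. We abort in the unlikely event that they are exceeded.
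\end{proof}

\section{QRAM-Free Interval Sampling}\label{sec:sample}

Both stages rely on the following task.

\begin{definition}[Interval Sampling]
The input is an integer $N$ and a classical list of $\tO(k)$ intervals. Let $M$ be the set of indices whose keys lie in these intervals. The task is to output $\tilde M\in(1\pm N^{-1/2})|M|$ and, if $M\neq\emptyset$, $N$ independent uniform elements of $M$ with their data points.
\end{definition}

\begin{theorem}[Quantum Interval Sampling]\label{thm:sample}
Let $p\le n$ and $\max\{p,k\}\le N\le\poly(n)$, and let $\chi$ be as in Theorem~\ref{thm:main}. A QRAM-free algorithm solves interval sampling, up to total variation error $1/\poly(n)$, with $\tO(pd)$ qubits, at most $p$ queries per layer, and depth $\tO(\chi\sqrt{nN}/p)$. It uses $\tO(\chi d\sqrt{nN})$ gates and classical steps.
\end{theorem}

We may assume $N\le n$, as otherwise we read all the data. Pad $n$ to a power of two with dummy indices whose keys lie above all intervals. Put $\rho=\chi^2$, and let $L$ be a large multiple of $\log n$. We cut the key space into intervals called \emph{buckets}, and write $M_b$ for the part of $M$ in bucket $b$.

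A \emph{probe} with parameters $(b,u)$, where $u\le n$ is a power of two, draws a uniformly random polynomial $\varphi$ of degree less than $L$ over the field $\mathbb F_n$. We number the field elements $0,\dots,n-1$ and also use them as indices of points. The \emph{hits} of the probe are the $a<u$ with $\varphi(a)\in M_b$. Algorithm~\ref{alg:sample} performs many probes, in batches of $p$ that share the same parameters.

\begin{algorithm}[ht]
\caption{Quantum Interval Sampling}\label{alg:sample}
\begin{algorithmic}[1]
\STATE form $B=\tO(\rho)$ buckets, each with at most $n/\rho$ keys and $\tO(k/\rho)$ interval endpoints
\STATE $u_{\max}\gets$ the largest power of two that is at most $n\rho/N$
\FOR{each bucket $b$}
\STATE for $u=1,2,4,\dots,u_{\max}$, perform $L$ probes with parameters $(b,u)$
\STATE $u_b\gets$ the first $u$ for which at least $L/4$ probes have a hit, or $u_{\max}$ if there is none
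\ENDFOR
\STATE $\mu_b\gets n/u_b$,\quad $\mu\gets\sum_b\mu_b$,\quad $N'\gets2NB/\rho$
\FOR{$q=\lceil L^2N'\rceil$ independent trials}
\STATE choose $b$ with probability $\mu_b/\mu$, and list the hits of a probe $(b,u_b)$
\STATE choose $g\in[2L]$ uniformly; if there is a $g$-th hit $a$, the trial succeeds and returns $\varphi(a)$
\ENDFOR
\STATE if $\mu\le2N'$, take the set of returned indices to be $M$ and finish classically
\STATE otherwise output the first $N$ returned indices and $\tilde M=(2L\mu/q)\cdot(\text{number of successes})$
\end{algorithmic}
\end{algorithm}

The proof of Theorem~\ref{thm:sample} is in Appendix~\ref{app:sample}.

\begin{remark}\label{rem:qram}
With QRAM one can take $p=\rho=1$ and test membership in $M$ by binary search. This gives $\tO(d\sqrt{ns})$ operations on $\tO(d)$ qubits. Without QRAM, testing the endpoints one at a time still gives $\tO(\sqrt{ns})$ \emph{queries} on $\tO(d)$ qubits, at the price of many gates.
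\end{remark}

\section{Lower Bound}\label{sec:lower}

We now show that some polynomial overhead at small width is unavoidable.

\begin{theorem}[Gate--Qubit Trade-off]\label{thm:lower}
Fix $0<\gamma<1/8$. Let $k$ be sufficiently large, $n\ge k^{16}$ and $\eps\in(0,1)$. Suppose a QRAM-free algorithm on $w$ qubits outputs an $\eps$-coreset for $(k,z)$-clustering with probability $2/3$ on every input in $[n^3]^n$, viewed as $n$ points on the line. Then, whatever its classical time and memory, its gate count is
\[
T=\tilde\Omega\bigl(\sqrt{nk}\cdot k^\gamma/w^{13/8}\bigr).
\]
In particular, for $n=k^{16}$, a gate count of $\tO(\sqrt{nk})$ requires $w\ge k^{1/13-o(1)}$.
\end{theorem}

The hard inputs have about $k/3$ frequent values and about $k/3$ outliers, and a coreset must list all of them. The proof is in Appendix~\ref{app:lower}.

\appendix

\section{Further Proof Details for Bicriteria Approximation}\label{app:cover}

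\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Assume~\eqref{eq:jl}, which gives the diameter bound. Fix an optimal solution and a level $j\le\Lambda+1$. Call a point \emph{near} if it is within $2^j/(4\ell^{3/2})$ of an optimal center. The number $f_j$ of other points satisfies $f_j\le(4\ell^{3/2}2^{-j})^z\opt$.

By~\eqref{eq:jl}, the projections of the points near one center lie in a box of side $2^j/\ell$. Over the choice of $\sigma$, each side of the box is cut by the level-$j$ grid with probability at most $2/\ell$, independently, and at most once. So these points occupy at most $(1+2/\ell)^\ell\le e^2$ cells in expectation. Sum over centers and levels and apply Markov's inequality. With probability $0.99$, at every level the near points occupy at most $K_0=O(k\log n)$ cells.

In one iteration at level $j$, with high probability the sample meets every cell that holds at least $|M|/(4K_0)$ points of $M$. The next set $M$ then has at most $|M|/4$ near points, and hence at most $|M|/4+f_j$ points. After the last iteration, fewer than $1+4f_j/3$ points are uncovered. As $f_j$ is an integer, their number is at most $3f_j$.

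A point assigned to level $j\ge1$ is uncovered at level $j-1$, and $r_0=0$. Therefore
\[
\Phi\le\sum_{j=1}^{\Lambda+2}3f_{j-1}2^{(j+1)z}\le3(\Lambda+2)(16\ell^{3/2})^z\opt.\qedhere
\]
\end{proof}

\section{Further Proof Details for Coreset Construction}\label{app:chain}

We use a standard covering bound; see~\cite{Zhang}.

\begin{lemma}\label{lem:cos}
Fix unit vectors $e_1,\dots,e_n\in\R^d$ and $\alpha\in(0,1]$. For any unit vector $v$, all the values $\langle e_i,v\rangle$ can be specified within $\alpha$ using $O(\min\{d\log(2/\alpha),\alpha^{-2}\log(2n)\})$ bits.
\end{lemma}
\begin{proof}
For the first bound, use a net of the sphere. For the second, start from $v'=0$. While some $|\langle e_i,v-v'\rangle|$ exceeds $\alpha$, add $\pm\alpha e_i$ to $v'$ with the matching sign. Each step lowers $\|v-v'\|^2$ by at least $\alpha^2$, so there are at most $\alpha^{-2}$ steps to record.
\end{proof}

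\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Parts with $r_R=0$ cause no error, so we ignore them. The others have $1\le r_R\le\poly(n)$. Fix $a_R\in R$, and for $x\in R$ put
\[
g_C(x)=\dist^z(x,C)-\dist^z(a_R,C),\qquad \Delta_R=1+\frac{\dist(a_R,C)}{r_R},\qquad \omega_R=\max\Bigl\{1,\frac{mc_R}\Phi\Bigr\}.
\]
The total weight of each part is preserved, so the error in the cost equals the error in the sum of $g_C$. With $Z_C=\cost(D,C)+\Phi$, the triangle inequality gives
\[
|g_C(x)|\le zr_R^z\Delta_R^{z-1},\qquad\sum_Rc_R\Delta_R^z=O(Z_C).
\]
Hence any collection of parts with $\Delta_R>1/\delta$ contributes error $O(\delta Z_C)$.

\paragraph{Classes}
For powers of two $\Delta\le1/\delta$ and $u$, let $\mathcal R_C$ be the set of parts with $\Delta_R\in[\Delta,2\Delta)$ and $c_R/\omega_R\in[u,2u)$. For a power of two $1\le J\le2m$, consider the $C$ with $\sum_{R\in\mathcal R_C}\omega_R\in[J,2J)$. There are $\tO(1)$ relevant triples $(\Delta,u,J)$, so it suffices to bound the error on $\mathcal R_C$ for one of them. Since $c_R/\omega_R\le\Phi/m$, these $C$ satisfy
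\begin{equation}\label{eq:Z}
Z_C=\Omega\bigl(u(m+J\Delta^z)\bigr).
\end{equation}
Let $f_C=g_C/(r_R^z\Delta^{z-1})$ on the parts of $\mathcal R_C$ and $f_C=0$ elsewhere. Then $\|f_C\|_\infty=O(1)$.

\paragraph{Entropy}
Let $H=m\min\{d,\Delta^2,J\}$ and $\delta/2\le\alpha\le1$. We claim that $\tO(H/\alpha^2)$ bits determine $\mathcal R_C$, and determine $f_C$ within $O(\alpha)$. The set $\mathcal R_C$ takes $m$ bits. It remains to specify $\dist(x,C)$ within $O(\alpha r_R)$ for all $x\in R\in\mathcal R_C$. These distances are below $2\Delta r_R$. We give two encodings.

The first uses a device from terminal embeddings~\cite{NN}. For each $c\in C$, record its nearest data point $x_0$, and let $b=\|c-x_0\|$. Discard $c$ if $b>2\Delta\max_Rr_R$, and move it to $x_0$ if $b\le\alpha$. Otherwise record $b$ up to a factor $1\pm\alpha/\Delta$, and use Lemma~\ref{lem:cos} to record the cosines between $c-x_0$ and all nonzero $x-x_0$ within $\alpha/\Delta$. We have $b\le\|x-c\|$ and $\|x-x_0\|\le2\|x-c\|$. So the law of cosines gives every $\|x-c\|^2$ up to a factor $1\pm O(\alpha/\Delta)$, which is accurate enough. This takes $\tO(k\min\{d,\Delta^2/\alpha^2\})$ bits.

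The second encoding is needed only for $\Delta\ge4$, since otherwise $\Delta^2=O(J)$. Now $\|x-c\|\ge\Delta r_R/2$ for all $x\in R\in\mathcal R_C$ and $c\in C$. For each of the at most $2kJ$ pairs $(c,R)$, record whether $\|c-a_R\|\le3\Delta r_R$. If not, $c$ serves no point of $R$. If so, record $\|c-a_R\|$ within $\alpha r_R$, and the cosines between $c-a_R$ and $x-a_R$ within $\alpha$. This gives $\|x-c\|^2$ within $O(\alpha\Delta r_R^2)$, and so $\|x-c\|$ within $O(\alpha r_R)$. It takes $\tO(kJ/\alpha^2)$ bits, and the claim follows.

\paragraph{Chaining}
Let $f$ be a fixed function supported on some $\mathcal R_C$, with $\|f\|_\infty=O(\alpha)$. The sampling error of $r_R^z\Delta^{z-1}f$ is a sum of independent centered terms whose squared ranges add up to
\[
O\Bigl(\alpha^2\Delta^{2z-2}\sum_{R\in\mathcal R_C}c_R^2/N_R\Bigr)=O\bigl(\alpha^2\Delta^{2z-2}u^2J/\tau\bigr).
\]
Write $f_C$ as a telescoping sum of its approximations at scales $\alpha=1,\frac12,\frac14,\dots$, plus a remainder of size $O(\delta)$. At scale $\alpha$ there are $\exp(\tO(H/\alpha^2))$ possible increments. By Hoeffding's inequality, the expected largest error among them is $\tO(u\Delta^{z-1}\sqrt{HJ/\tau})$. There are $O(\log n)$ scales, and the remainder contributes $O(\delta Z_C)$.

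Put $Y=J\Delta^z$ and divide by~\eqref{eq:Z}. The expected relative error is $\tO(\delta+\sqrt{\kappa'/\tau})$, where
\[
\kappa'=\frac{mY}{(m+Y)^2}\,\Delta^{z-2}\min\{d,\Delta^2,J\}.
\]
The first factor is at most $1$ and $\Delta\le1/\delta$, so $\kappa'\le\min\{d\,\delta^{-\max\{z-2,0\}},\delta^{-z}\}$. With $a=z/(z+2)$ we also have $\Delta^{z-2}\min\{\Delta^2,J\}\le\Delta^{z-2a}J^a=Y^a$. Hence $\kappa'\le mY^{1+a}/(m+Y)^2\le m^a$, and $\kappa'\le\kappa$.
\end{proof}

\section{Proof of Quantum Interval Sampling}\label{app:sample}

Note that $\rho p\le\max\{p,k\}\le N$ and $k/\rho\le pd\chi$. To form the buckets, read $\Theta(\rho\log n)$ random points and cut just after each of their keys. With high probability no bucket holds more than $n/\rho$ keys, which also implies $B\ge\rho$. A further $O(\rho)$ cuts, evenly spaced among the sorted endpoints, leave $\tO(k/\rho)$ endpoints per bucket.

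\begin{lemma}[Batched Lookup, after~\cite{Beals}]\label{lem:lookup}
Given $p$ key registers, their $p$ membership bits for $M_b$ can be computed reversibly, with all ancillas restored, on $\tO(pd)$ qubits in depth $\tO(\chi)$.
\end{lemma}
\begin{proof}
Membership in the bucket takes two comparisons. Write the intervals as disjoint and half-open. Inside the bucket, membership in $M$ is a known bit plus the parity of the number of the bucket's endpoints that are at most the key. Split these endpoints into $\tO(\chi)$ chunks of size at most $pd$, and attach an answer bit to each key.

For each chunk, write its endpoints into ancillas with NOT gates. Sort them together with the keys by Batcher's network, placing endpoints first in ties and keeping the comparison outcomes. Compute the prefix parities of the ``is an endpoint'' flags with a tree circuit, and add them to the answer bits of the keys. Then undo the prefix computation, the sort and the writing. No comparison reads an answer bit, so the ancillas are restored and each answer bit returns with its key. One chunk takes depth $\tO(1)$ on $\tO(pd)$ qubits.
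\end{proof}

The values of $\varphi$ are uniform and $L$-wise independent. If $X$ is a sum of $L$-wise independent indicators, then $\E[X(X-1)\cdots(X-L+1)]\le(\E X)^L$, so
\begin{equation}\label{eq:tail}
\Pr[X\ge L+2\E X]\le2^{-L}.
\end{equation}

\begin{lemma}[Batched Probes]\label{lem:probe}
A batch of at most $p$ probes with parameters $(b,u)$ can be performed on $\tO(pd)$ qubits in depth $\tO(\chi+\sqrt u)$, with at most $p$ queries per layer. With high probability, this decides for each probe whether it has a hit, and lists all its hits if there are at most $2L$.
\end{lemma}
\begin{proof}
For one probe, let $Y$ be the set of $a<u$ such that $\varphi(a)$ lies in bucket $b$ or $a<u/\rho$. Then $|Y|\ge u/\rho$, and by~\eqref{eq:tail} we have $|Y|=\tO(1+u/\rho)$ with high probability. Testing $a\in Y$ needs one evaluation of $\varphi$, one key and three comparisons, and no table. So Lemma~\ref{lem:aa} with $\lambda=1/\rho$ prepares the uniform superposition over $Y$ in depth $\tO(\chi)$.

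Use this preparation as $\mathcal A$ in a second application of Lemma~\ref{lem:aa}, now marking the hits. They all lie in $Y$. If there is one, $\tO(\sqrt{1+u/\rho})$ iterations produce a uniformly random hit, up to error $1/\poly(n)$.

All probes in the batch follow the same schedule, so Lemma~\ref{lem:lookup} performs their marking tests together. It restores its ancillas, and hence acts exactly as $p$ separate tests. An iteration has depth $\tO(\chi)$, and the total is $\tO(\chi\sqrt{1+u/\rho})=\tO(\chi+\sqrt u)$. Repeat $O(L^2)$ times, and check each outcome by reading its point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
\emph{Correctness.}
A probe $(b,u)$ has $u|M_b|/n$ hits in expectation. If this is at least $1$, the probe has a hit with probability at least $1/2$, by the second moment method. If it is at most $1/8$, the probability is at most $1/8$. So with high probability, for all $b$,
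\[
u_b|M_b|\le2n,\qquad N/\rho\le\mu_b\le8|M_b|+2N/\rho .
\]
Summing gives $N\le\mu\le8|M|+N'$.

By~\eqref{eq:tail}, with high probability every trial has at most $2L$ hits. Up to an additive $1/\poly(n)$, a trial therefore returns a given $i\in M_b$ with probability
\[
\frac{\mu_b}\mu\cdot\frac{u_b}n\cdot\frac1{2L}=\frac1{2L\mu}.
\]
There are $\poly(n)$ trials, so we may treat this as exact at total variation cost $1/\poly(n)$.

If $\mu\le2N'$, each element of $M$ is missed with probability at most $e^{-L/4}$, and we obtain all of $M$. Otherwise $|M|\ge\mu/16$, and the number of successes is binomial with mean at least $LN'/32\ge LN/16$. With high probability it is at least $N$ and within a factor $1\pm N^{-1/2}$ of its mean. The returned indices are independent and uniform in $M$.

\emph{Complexity.}
We choose the buckets of all trials in advance and batch the trials by bucket. With high probability bucket $b$ receives $O(q\mu_b/\mu+\log n)$ trials. It thus needs $O(q\mu_b/(p\mu))$ batches with $u=u_b$, and $\tO(1)$ further batches with $u\le u_{\max}$, counting those that determine $u_b$. By Lemma~\ref{lem:probe}, the total depth is $\tO(1)$ times
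\[
\sum_b\frac{q\mu_b}{p\mu}\Bigl(\chi+\sqrt{n/\mu_b}\Bigr)+B\Bigl(\chi+\sqrt{n\rho/N}\Bigr)
\le\frac qp\Bigl(\chi+\sqrt{nB/\mu}\Bigr)+2B\chi\sqrt{n/N},
\]
where we used $\sum_b\sqrt{\mu_b}\le\sqrt{B\mu}$. We have $q=\tO(N)$, $N\le\min\{\mu,n\}$, $B=\tO(\chi^2)$ and $\chi^2\le N/p$. So the depth is $\tO(\chi\sqrt{nN}/p)$. The gate count is at most the depth times the width. The classical work consists of writing down the circuits and $\tO(Nd)$ steps of bookkeeping.
\end{proof}

\section{Proof of the Quantum Lower Bound}\label{app:lower}

The notation of this appendix is independent of the preceding ones. Constants may depend on $\gamma$ and the gate set. We write $V(x)$ for the unitary of a circuit $V$ on input $x$.

\subsection{Auxiliary Lemmas}

\begin{lemma}[Hybrid Argument, \cite{BBBV}]\label{lem:bbbv}
Let $V$ make $q$ queries and let $\psi$ be a unit vector. There are $Q_i\ge0$, depending only on $V,x,\psi$, with $\sum_iQ_i\le q$ and $\|(V(y)-V(x))\psi\|^2\le4q\sum_{i:y_i\ne x_i}Q_i$ for all $y$.
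\end{lemma}

\begin{lemma}[Polynomial Inequalities]\label{lem:poly}
Let $g$ be a real polynomial of degree at most $q$, where $q\ge1$.
\begin{enumerate}
\item[(a)] (Markov brothers, \cite{BE}) On an interval of length $a$, $\max|g^{(b)}|\le\frac{(2q^2/a)^b}{(2b-1)!!}\max|g|$.
\item[(b)] (Chebyshev, \cite{BE}) $\max_{[0,1]}|g|\le6^q\max_{[0,1/2]}|g|$.
\item[(c)] (\cite[Section 3]{CGH}) For absolute constants $c_0,C_0>0$, $\max_{[0,c_0/q]}|g|\le C_0\sup_{N\in\mathbb N}|g(1/N)|$.
\end{enumerate}
By (a) and (c), for $b\ge1$ the coefficient of $u^b$ in $g(u)$ has absolute value at most $(C_1q^3/b^2)^b\sup_N|g(1/N)|$, for an absolute constant $C_1$.
\end{lemma}

\begin{lemma}[\cite{Mar}]\label{lem:per}
If $H$ is positive semidefinite and $H'$ is obtained by deleting its $i$-th row and column, then $\per H\ge H_{ii}\per H'$.
\end{lemma}

We also use a standard comparison of relative entropy with Hellinger distance. For distributions $P,Q$ with $P\le\lambda Q$,
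\begin{equation}\label{eq:kl}
\mathrm{KL}(P\|Q)\le(2+\ln\lambda)\,\|\sqrt P-\sqrt Q\|_2^2 .
\end{equation}
It follows from $u\ln u-u+1\le(2+\ln\max\{u,1\})(\sqrt u-1)^2$.

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume $T,w\le n$, since otherwise the bound is trivial. At the cost of logarithmic factors, we may assume $w\ge\log^2n$. Put
\[
m=\lfloor k/3\rfloor,\qquad U=n^3,\qquad\eta=m/n\le m^{-15},\qquad t=\max\bigl\{1,\lfloor(m^{8\gamma}/w)^{1/4}\rfloor\bigr\}\le m^{1/4}.
\]
Define a distribution $\mathcal D_{\theta,m}$ on $[U]^n$ as follows. Draw $h_1,\dots,h_m\in[U]$ independently and uniformly. Independently for each position $i$, with probability $\theta$ the position \emph{points} to a uniform $j\in[m]$ and $x_i=h_j$. Otherwise it is \emph{fresh}, and $x_i$ is an independent uniform value.

Our input is $x\sim\mathcal D_{1-\eta,m}$. Let $y$ be obtained from $x$ by overwriting each position, independently with probability $\eta$, by a new uniform value. A \emph{segment} is a $w$-qubit circuit with at most $t$ gates, oracle calls included.

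\begin{proposition}\label{prop:seg}
With probability at least $0.99$, the input $x$ is \emph{good}: for every segment $V$ and every unit vector $\psi$,
\[
\E_y\|(V(y)-V(x))\psi\|=O(\sqrt{\eta wt}).
\]
\end{proposition}

We prove this in Appendix~\ref{app:seg}, and first deduce the theorem.

Consider two experiments, both of which draw $x$ and $y$ and stop if $x$ is not good. Experiment $P$ runs the algorithm on $x$. Experiment $Q$ runs it on $y$, except that the outcome of each round is replaced by a uniform $w$-bit string with probability $n^{-2}$.

\paragraph{The experiments are far apart}
Let $F$ be the set of positions that are fresh or overwritten. Let $\mathcal E$ be the event that $x$ is good, that $|F|\ge m$, that the $h_j$ and all fresh and overwriting values are distinct, and that the output set is $X=\{x_1,\dots,x_n\}$.

If $2\le|X|\le k$, every coreset $S$ equals $X$ as a set. Indeed, the center set $X$ has cost zero, so $S\subseteq X$. For $v\in X$ the center set $X\setminus\{v\}$ has positive cost, so $v\in S$. Except with probability $e^{-\Omega(m)}+O(1/n)$, the values are distinct, $|F|\ge m$, and at most $2m$ positions are fresh. Hence $P(\mathcal E)\ge1/2$.

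Given $y$ and $F$, the positions of $F$ were overwritten independently, each with probability $1/(2-\eta)\in[1/2,2/3]$. A run on $y$ has no further information about which ones. On $\mathcal E$, however, $i\in F$ was overwritten exactly when $y_i$ is missing from the output. So $Q(\mathcal E)\le(2/3)^m$, and data processing gives
\begin{equation}\label{eq:far}
\mathrm{KL}(P\|Q)\ge\tfrac m2\ln\tfrac32-\ln2 .
\end{equation}

\paragraph{Each round contributes little}
Fix a good $x$ and a history of experiment $P$. These determine the next circuit, which has, say, $T'\ge1$ gates, and they are independent of the overwriting. Let $\xi\le2$ be the distance between the circuit's final states on $x$ and on $y$.

If $T'\ge t$, cut the circuit into at most $2T'/t$ segments. Then $\xi$ is at most the sum of the terms $\|(V(y)-V(x))\psi\|$, where $\psi$ is the state entering segment $V$ on input $x$. Proposition~\ref{prop:seg} gives
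\[
\E\xi^2\le2\E\xi=O\bigl(T'\sqrt{\eta w/t}\bigr).
\]
If $T'<t$, Lemma~\ref{lem:bbbv} gives $\E\xi^2\le4\eta T'^2$. This obeys the same bound, because $\eta t^3\le1$.

In this round every outcome has probability at least $2^{-w}n^{-2}$ under $Q$, and the squared distance in~\eqref{eq:kl} is at most $2\xi^2+4n^{-2}$. So the round has relative entropy $O(w)(\xi^2+n^{-2})$. By the chain rule,
\[
\mathrm{KL}(P\|Q)=O\bigl(1+Tw^{3/2}\sqrt{\eta/t}\bigr).
\]
Compare this with~\eqref{eq:far}, and use $t\ge\frac12(m^{8\gamma}/w)^{1/4}$. We get $T=\Omega(\sqrt{nmt}\,w^{-3/2})=\Omega(\sqrt{nm}\,m^\gamma w^{-13/8})$. \qed

\subsection{Proof of Proposition~\ref{prop:seg}}\label{app:seg}

The case $t=1$ follows from Lemma~\ref{lem:bbbv}. So assume $t\ge2$, in which case $wt^4\le m^{8\gamma}$.

A function of $x$ has \emph{degree} at most $q$ if it is a sum of functions that each depend on at most $q$ positions. The unitary of a $q$-query circuit has degree at most $q$. Given $v\in[U]^n$ and $I\subseteq[n]$, let $x^I$ be $x$ with $x_i$ replaced by $v_i$ for $i\in I$. Define
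\[
\partial_Jf=\sum_{I\subseteq J}(-1)^{|J\setminus I|}f(x^I),\qquad\text{so that}\qquad f(x^I)=\sum_{J\subseteq I}\partial_Jf .
\]

\begin{lemma}\label{lem:crude}
Let $V$ make $q$ queries, possibly controlled. For all $x,v$ and every unit vector $\psi$, the sum of $\|\partial_{\{i_1,\dots,i_j\}}V\psi\|^2$ over ordered $j$-tuples of distinct positions is at most $(2q)^{2j}$.
\end{lemma}
\begin{proof}
Let $V_{<a}$ and $V_{>a}$ be the parts of $V$ before and after query $a$, and let $P_i$ project the index register of that query on $i$. Telescoping gives
\[
\partial_{\{i\}}V=\sum_{a=1}^qV_{>a}(x^{\{i\}})\,(O_v-O_x)P_i\,V_{<a}(x).
\]
So $\sum_i\ket i\otimes\partial_{\{i\}}V$ is a signed sum of $2q$ isometries. Each runs $V_{<a}$, copies the index $i$ into a new register, applies $O_v$ or $O_x$, and runs $V_{>a}$ while answering queries to position $i$ by $v_i$. With $v$ hardwired, each is again a circuit with ancillas and at most $q$ controlled queries to $x$. Iterating $j$ times gives a signed sum of at most $(2q)^j$ isometries. Dropping the tuples with repeated positions does not increase the norm.
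\end{proof}

For a segment $V$, let $W=(1\oplus V)^{\otimes t}$, where $1\oplus V$ acts on $\mathbb C\oplus\mathbb C^{2^w}$. Define
\[
A_V(x)=\sum_{B\subseteq[n],\,|B|=t}\E_v\,(\partial_BW)^\dagger(\partial_BW),\qquad v\text{ uniform in }[U]^n .
\]
The unitary $1\oplus V$ is controlled-$V$ restricted to an invariant subspace, so $W$ makes at most $t^2$ queries. Thus $A_V$ is positive semidefinite, of dimension at most $4^{wt}$ and degree at most $2t^2$. By Lemma~\ref{lem:crude}, $\|A_V\|\le(2t^2)^{2t}$.

We show that $A_V$ controls the sensitivity of $V$ outside a few positions, and then bound its moments.

\begin{lemma}\label{lem:witness}
For every $x$, segment $V$ and unit vector $\psi$, there is a set $E$ of $O(t^{30})$ positions such that
\[
G:=\sum_{i\notin E}\E_v\|\partial_{\{i\}}V\psi\|^2\le\max\bigl\{1,\ 32\|A_V(x)\|^{1/t}\bigr\}.
\]
\end{lemma}
\begin{proof}
Put $K=40t^3$ and $\beta=(3t^8K^2)^{-2}$. With $Q_i$ from Lemma~\ref{lem:bbbv}, let $E=\{i:4tQ_i>\beta\}$. Then $|E|\le4t^2/\beta=O(t^{30})$. Let $g(i,u)$ be the value of $\|\partial_{\{i\}}V\psi\|^2$ when $v_i=u$, so that $g(i,u)\le\beta$ for $i\notin E$. Assume $G\ge1$.

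\emph{Choosing positions.}
Draw pairs $(i_c,u_c)$ for $c\in[t]$ independently, where a pair $(i,u)$ with $i\notin E$ has probability $g(i,u)/(UG)$. Write $g_c=g(i_c,u_c)$. The positions are distinct except with probability $t^2\beta\le1/9$. In that case set $v_{i_c}=u_c$, and put $\phi_J=\partial_{\{i_c:c\in J\}}V\psi$ for $J\subseteq[t]$. Call the draw \emph{regular} if the positions are distinct and
\[
\|\phi_J\|^2\le K^{|J|}\prod_{c\in J}g_c\qquad\text{for all nonempty }J\subseteq[t].
\]
By Lemma~\ref{lem:crude}, the ratio $\|\phi_J\|^2/\prod_{c\in J}g_c$, taken to be zero when positions repeat, has expectation at most $(4t^2)^{|J|}$. By Markov's inequality, some $J$ violates the condition with probability at most $\sum_{j\ge1}(4t^3/K)^j=1/9$. So the draw is regular with probability at least $1/2$.

\emph{Expanding the difference.}
Fix a regular draw and let $B=\{i_1,\dots,i_t\}$. Let $\hat\psi=1\oplus\psi$, and define the linear map $\Lambda(a\oplus\zeta)=\zeta-aV(x)\psi$. Both have norm $\sqrt2$. For $I\subseteq B$,
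\[
\Lambda\,(1\oplus V(x^I))\,\hat\psi=(V(x^I)-V(x))\psi=\sum_{\emptyset\ne J\subseteq I}\partial_JV\psi .
\]
Take the $t$-th tensor power and the alternating sum over $I$. Only the terms that involve every position of $B$ survive:
\begin{equation}\label{eq:graphs}
\Lambda^{\otimes t}(\partial_BW)\hat\psi^{\otimes t}=\sum_{\substack{J_1,\dots,J_t\ne\emptyset\\J_1\cup\dots\cup J_t=[t]}}\phi_{J_1}\otimes\dots\otimes\phi_{J_t}.
\end{equation}
The terms correspond to bipartite graphs without isolated vertices between the $t$ tensor factors and the $t$ chosen positions.

For $I\subseteq[t]$, let $\Sigma_I$ be the sum of the tensor products of the vectors $\phi_{\{c\}}$, $c\in I$, in all orders. The perfect matchings contribute $\Sigma:=\Sigma_{[t]}$ to~\eqref{eq:graphs}. The number $\|\Sigma_I\|^2$ is $|I|!$ times the permanent of the Gram matrix of these vectors. So Lemma~\ref{lem:per} gives
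\begin{equation}\label{eq:per}
\|\Sigma\|^2\ge t!\prod_cg_c,\qquad\|\Sigma\|^2\ge\|\Sigma_I\|^2\prod_{c\notin I}g_c .
\end{equation}

\emph{The other graphs.}
Any other graph has $t+j$ edges for some $j\ge1$. Let $\Gamma$ be the set of its edges that have an endpoint of degree at least two. On each side the numbers $\deg-1$ add up to $j$, so $|\Gamma|\le4j$. The remaining edges form an arbitrary perfect matching on the vertices that $\Gamma$ does not touch.

Let $I$ be the set of untouched positions. Up to the order of the factors, the graphs with a given $\Gamma$ sum to $\Sigma_I$ tensored with the vectors $\phi_{J_a}$ of the touched factors. By regularity and~\eqref{eq:per}, this sum has squared norm at most
\[
K^{4j}\,\|\Sigma_I\|^2\prod_{c\notin I}g_c^{\deg c}\le K^{4j}\beta^j\|\Sigma\|^2 .
\]
For each $j$ there are at most $t^{8j}$ choices of $\Gamma$. So all these graphs together contribute norm at most $\sum_{j\ge1}(t^8K^2\sqrt\beta)^j\|\Sigma\|=\|\Sigma\|/2$.

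\emph{Conclusion.}
For a regular draw, the vector~\eqref{eq:graphs} has squared norm at least $\frac14t!\prod_cg_c$. Sum over the regular draws with weight $U^{-t}$. Each set $B$ arises from $t!$ orderings, so
\[
4^t\|A_V(x)\|\ge\sum_B\E_v\|\Lambda^{\otimes t}(\partial_BW)\hat\psi^{\otimes t}\|^2\ge\tfrac14G^t\Pr[\text{regular}]\ge G^t/8.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:product}
Let the $x_i$ be independent with a common law $\nu$ that gives every value probability at least $1/(2U)$. Then $\E\tr A_V(x)^{2w}\le(80ewt)^{2wt}$ for every segment $V$.
\end{lemma}
\begin{proof}
In this proof $v$ is an independent copy of $x$, and matrices carry the Frobenius norm. Let $f$ have degree at most $q$, with orthogonal (Efron--Stein) decomposition $f=\sum_{|H|\le q}f_H$. Then $\partial_Jf_H=0$ unless $J\subseteq H$, and the functions $f_H(x^I)$ with $I\subseteq J\subseteq H$ are pairwise orthogonal. Hence
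\begin{equation}\label{eq:es}
\sum_{|J|=j}\E\|\partial_Jf\|^2=2^j\sum_H\binom{|H|}j\E\|f_H\|^2\le2^j\binom qj\E\|f\|^2 .
\end{equation}

Let $\Psi=A_V^w$, which has degree at most $q=2wt^2$. In a product of $W$ and $\Psi$, let $a_i$ and $b_i$ denote the replacement of $x_i$ by $v_i$ in the first and the second factor, respectively. Multiplying the identities $a_i-1=(a_ib_i-1)-a_i(b_i-1)$ over $i\in B$ gives
\[
(\partial_BW)\,\Psi(x)=\sum_{J\subseteq B}(-1)^{|J|}\,\partial_{B\setminus J}\bigl[W(x^J)\,\partial_J\Psi\bigr].
\]
Once $x$ and $v$ are fixed on $J$, the bracket has degree at most $q+t^2$ in the other positions. Its norm is $\|\partial_J\Psi\|$, since $W$ is unitary. Apply Cauchy--Schwarz to the $2^t$ terms, and then~\eqref{eq:es} twice:
\[
\sum_{|B|=t}\E\|(\partial_BW)\Psi\|^2\le4^t\sum_j\binom{q+t^2}{t-j}\binom qj\E\|\Psi\|^2=4^t\binom{2q+t^2}t\E\|\Psi\|^2 .
\]
The last binomial coefficient is at most $(5ewt)^t$. Making $v$ uniform on $B$ increases each term on the left by a factor of at most $2^t$. Therefore
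\[
\E\tr A_V^{2w+1}\le(40ewt)^t\,\E\tr A_V^{2w}.
\]
Let $\lambda\ge0$ be a uniformly random eigenvalue of $A_V(x)$. By Jensen's inequality, $(\E\lambda^{2w})^{1+1/(2w)}\le\E\lambda^{2w+1}\le(40ewt)^t\E\lambda^{2w}$. So $\E\lambda^{2w}\le(40ewt)^{2wt}$, and we multiply by the dimension.
\end{proof}

\begin{lemma}\label{lem:extrap}
For $x\sim\mathcal D_{1-\eta,m}$ and every segment $V$, $\E\tr A_V(x)^{2w}\le(O(wt))^{2wt}$.
\end{lemma}
\begin{proof}
The function $f=\tr A_V^{2w}$ has degree at most $q=4wt^2$, and $0\le f\le4^{wt}(2t^2)^{4wt}\le m^{3wt}$. We study its mean under $\mathcal D_{\theta,N}$ for all $\theta\in[0,1]$ and all integers $N\ge1$.

Consider a summand of $f$ that depends on at most $q$ positions. Partition these positions by their pointers, with fresh positions as singletons. Given the partition, the blocks receive independent uniform values, whatever $\theta$ and $N$ are. The probability that the partition is equal to or coarser than a given one is the product of $\theta^{|I|}N^{1-|I|}$ over the blocks $I$ of the latter with $|I|\ge2$. Such blocks satisfy $|I|\le2(|I|-1)$. By M\"obius inversion on partitions, there are polynomials $\pi_b$ with
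\[
\E_{\mathcal D_{\theta,N}}f=\sum_{b=0}^q\pi_b(\theta)N^{-b},\qquad\deg\pi_b\le2b .
\]

Fix $\theta\in[0,1]$ and apply the coefficient bound of Lemma~\ref{lem:poly}. For $b\ge wt$ we have $q^3/b^2\le64wt^4\le64m^{8\gamma}$. So for large $m$,
\[
|\pi_b(\theta)|\,m^{-b}\le m^{3wt}\bigl(64C_1m^{8\gamma-1}\bigr)^b\le m^{3wt-b(1-8\gamma)/2}.
\]
Let $b_0=\lceil6wt/(1-8\gamma)\rceil$. The terms with $b>b_0$ add up to at most $1$ in absolute value. Hence the polynomial $g(\theta)=\sum_{b\le b_0}\pi_b(\theta)m^{-b}$, of degree $O(wt)$, is within $1$ of $\E_{\mathcal D_{\theta,m}}f$ on all of $[0,1]$.

For $\theta\le1/2$, Lemma~\ref{lem:product} applies conditionally on $h_1,\dots,h_m$. So $|g|\le(80ewt)^{2wt}+1$ on $[0,1/2]$. Lemma~\ref{lem:poly}(b) extends this to $\theta=1-\eta$ at the cost of a factor $2^{O(wt)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seg}]
A gate or oracle call can be chosen in $w^{O(\log n)}=2^{O(w)}$ ways, because $w\ge\log^2n$. So there are $2^{O(wt)}$ segments. This is the only place where the absence of QRAM is used. We have $\|A_V\|^{2w}\le\tr A_V^{2w}$. By Lemma~\ref{lem:extrap}, Markov's inequality and a union bound, with probability $0.99$ all segments satisfy $\|A_V(x)\|^{1/t}=O(wt)$.

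Fix such an $x$, a segment $V$ and a unit vector $\psi$. Lemma~\ref{lem:witness} gives a set $E$ with $G=O(wt)$. Let $y'$ be obtained from $x$ by overwriting only positions outside $E$, each with probability $u$, and put
\[
g(u)=\E\|(V(y')-V(x))\psi\|^2=2-2\,\mathrm{Re}\langle V(x)\psi,\E V(y')\psi\rangle .
\]
This is a polynomial of degree at most $t$ that maps $[0,1]$ into $[0,4]$, with $g(0)=0$ and $g'(0)=G$. By Lemma~\ref{lem:poly}(a), $g(\eta)\le\eta G+O(t^4\eta^2)=O(\eta wt)$. At $u=\eta$ we can couple $y$ and $y'$ so that they differ with probability at most $\eta|E|$. Finally $|E|=O(m^{15/2})=O(\eta^{-1/2})$, so
\[
\E_y\|(V(y)-V(x))\psi\|\le2\eta|E|+\sqrt{g(\eta)}=O(\sqrt{\eta wt}).\qedhere
\]
\end{proof}

\end{document}
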